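\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\IF}{\mathrm{IF}}
\newcommand{\MRD}{\mathrm{MRD}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pto}{\xrightarrow{p}}

\title{Sum Over Pairs of Subjects: A Short Proof of the Variance and Bootstrap
Theory for Additive-Hazards Sequential Trial Emulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential trial emulation enters each subject into several overlapping trials.
For the risk difference estimated from a weighted Aalen model, \citet{karim2026}
proved asymptotic normality, consistency of the subject-clustered variance and
validity of a multiplier bootstrap, and showed that the row-level sandwich is
inconsistent. That proof uses a leave-one-out argument and summation by parts.
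We replace both by one elementary moment calculation. Integrate the Gram
contribution of one subject against the residual of another, and arrange the
results in an $n\times n$ array. To leading order, the grand mean of the array is
the error in linearising the estimator, and its row means are the errors in the
estimated influence functions. Both are small because most entries are
orthogonal. The argument needs no martingale or empirical-process theory. It
keeps the original moment condition, allows unbounded weights and covariates,
and covers the correction for estimated weights. It uses neither continuity of
the limiting Gram matrix nor a rate of convergence to it.
\end{abstract}

\noindent\textbf{Key words:} Additive hazards; Clustered data; Influence function;
Multiplier bootstrap; Sequential trial emulation; V-statistic.

\section{Introduction}

\textbf{Background and motivation.}
A sequential trial emulation opens a new trial at every visit and analyses the
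trials together. \citet{keogh2023} fit the additive hazards model of
\citet{aalen1989} to the pooled, weighted records and standardise the fit to obtain
a risk difference. Records of one subject are dependent, and \citet{karim2026}
worked out the consequences in three propositions. The estimator is
asymptotically normal, and its variance can be estimated by clustering on the
subject. A sandwich that treats records as independent misses a fixed share of
that variance. Subject-level multipliers give valid intervals and bands.

\textbf{The problem.}
All three results follow once we know that the estimator is asymptotically linear
and that its influence functions are consistently estimated. The obstacle is a
random inverse Gram matrix integrated against residuals from the same subjects.
The classical martingale argument \citep[\S VII.4]{abgk1993} does not apply: on the
trial clock, a subject's presence in a later trial reveals future survival in an
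earlier one. \citet{karim2026} controls the resulting remainder by a leave-one-out
argument (Lemma~R there) and the jumps of the Gram matrix by summation by parts
(Lemma~S).

The usual alternative for dependent event data is to prove a functional central
limit theorem and then pass to the limit inside a Stieltjes integral
\citep{gill1989,lin2000,yincai2004}. Other work on weighted estimators covers
different ground. \citet{ryalen2019} prove consistency of the Aalen estimator
with bounded weights, \citet{dengwang2025} linearise the Nelson--Aalen estimator
with bounded weights, and \citet{overgaard2026} work in discrete time, where there
are only finitely many hazards to estimate.

\textbf{Contributions.}
We prove the three propositions from first and second moments of a single array
indexed by pairs of subjects. The technical part, Lemmas~1 and~2, takes about a
page. It involves no deleted-subject fit or inverse, no integration by parts and
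no maximal inequality. Only finite-dimensional limit theorems are quoted.

The ingredients are classical. The orthogonality we use is that of a degenerate
U-statistic \citep{hoeffding1948}, and Lemma~1(b) is a case of the V-statistic
bound in \citet[Lemma~8.4]{newey1994}. Expanding the reciprocal of a risk set to
expose a U-statistic is familiar from Kaplan--Meier theory \citep{stute1995}. The
comparison of rows with clusters goes back to \citet{liang1986}, and the band is
that of \citet{yincai2004} and \citet{martinussen2006}. What we add is the
observation that, after normalising by the limiting Gram matrix, the same array
controls both the estimator and its estimated influence functions.

\textbf{Roadmap.}
Section~\ref{methods} defines the procedures, Section~\ref{theory} states the
results and Section~\ref{discussion} discusses them. Appendix~\ref{appA} contains
the two lemmas, Appendix~\ref{appB} treats estimated weights and
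Appendix~\ref{appC} deduces the propositions. The fixed-weight results do not use
Appendix~\ref{appB}.

\section{Methods}\label{methods}

\subsection{Setting, estimator and estimand}
Subjects $c=1,\dots,n$ are followed over $K$ visits, with $K$ fixed. Each supplies
at most $m=K(K+1)/2$ start--stop records $r\in c$. We add records of weight zero so
that each has exactly $m$. A record has a design vector $X_r$ containing an
intercept, an at-risk indicator $Y_r(t)$ and a counting process $N_r(t)$ with at
most one jump. Here $t\in(0,K]$ is time since trial entry. The weight $w_r(\theta)$
of a genuine record is a product of at most $K$ ratios of logistic probabilities,
and $\theta$ collects the coefficients of the numerator and denominator models.
Holding the weights fixed means using $w_r=w_r(\theta_0)$, where $\theta_0$ is the
limit of the estimator $\hat\theta$.

A bar denotes an average over subjects. Replacing the subscript $r$ by $c$ denotes
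a sum over $r\in c$. Norms are Euclidean for vectors and Frobenius for matrices.

The weighted Aalen estimator of the cumulative coefficients $B$ is
\[
\hat B(\tau)=\int_0^\tau D^{-1}\sum_r w_rX_r\,dN_r,
\qquad D(t)=\sum_r w_rX_rX_r^\top Y_r(t).
\]
Its definition when some $D(t)$ is singular will not matter. The population and
fitted residuals are $dM_r=dN_r-Y_rX_r^\top dB$ and
$d\hat M_r=dN_r-Y_rX_r^\top d\hat B$.

\textbf{Target estimand.}
Let $x_{ca}$ be the design vector formed from treatment $a\in\{0,1\}$ and the
visit-$0$ covariates of subject $c$, and put
$h_c(b)=\exp(-x_{c0}^\top b)-\exp(-x_{c1}^\top b)$. For $\tau$ in a finite grid
$\T\subset(0,K]$, the estimated marginal risk difference and its target are
\[
\widehat\MRD(\tau)=\bar h\{\hat B(\tau)\},\qquad \MRD_n(\tau)=\bar h\{B(\tau)\}.
\]
As in \citet{karim2026}, both use the observed standardisation population.

\subsection{Confidence interval methods}\label{intervals}
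Put $\hat g(\tau)=\nabla\bar h\{\hat B(\tau)\}$ and
$\IF_r(\tau)=\int_0^\tau D^{-1}w_rX_r\,d\hat M_r$. Suppressing $\tau$, the clustered
variance, the row-level variance and the multiplier process are
\[
\widehat V_\cl=\sum_c(\hat g^\top\IF_c)^2,\qquad
\widehat V_\row=\sum_r(\hat g^\top\IF_r)^2,\qquad
W=\sum_c\xi_c\,\hat g^\top\IF_c .
\]
The $\xi_c$ are i.i.d.\ with mean zero and variance one, independent of the data.
Pointwise multiplier intervals use the conditional quantiles of $W(\tau)$. The
sup-$t$ band is $\widehat\MRD\pm\hat q\,\widehat V_\cl^{1/2}$, where $\hat q$ is the
conditional $(1-\alpha)$-quantile of
$\max_{\tau\in\T}|W(\tau)|/\widehat V_\cl(\tau)^{1/2}$.

\textbf{Estimated weights.}
A tilde marks a quantity computed at $\hat\theta$ in place of $\theta_0$. Let $u_c$
and $J_c$ be the score and observed information of subject $c$ in the weight
models, and let $s_r=\nabla\log w_r(\theta_0)$, with $s_r=0$ for added records.
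Differentiating the normal equations $\sum_rw_rX_r\,d\hat M_r=0$ shows that the
derivative of $\hat B(\tau)$ in $\theta$ is $\sum_r\IF_r(\tau)s_r^\top$. The corrected
influence function, called Approach-2 by \citet{karim2026}, is therefore
\begin{equation}\label{approach2}
\widetilde\IF_c+n^{-1}\tilde A\tilde\kappa_c,\qquad
\tilde A=\sum_r\widetilde\IF_r\tilde s_r^\top,\qquad
\tilde\kappa_c=\Bigl(n^{-1}\sum_j\tilde J_j\Bigr)^{-1}\tilde u_c .
\end{equation}

\section{Asymptotic Theory}\label{theory}

\textbf{Standing assumption.}
We need the model only through its population estimating equation,
\begin{equation}\label{meanzero}
E\sum_{r\in c}w_rX_rM_r(t)=0\qquad(0<t\le K).
\end{equation}
This holds under the identification and specification assumptions of
\citet{karim2026}. If the pooled model is misspecified, \eqref{meanzero} defines
the pseudo-true $B$, so that case is included.

\textbf{Regularity conditions (C1)--(C4).}
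We keep the original numbering and list the parts that we use.
\begin{enumerate}
\item[(C1)] The subjects are i.i.d., and $E\sum_{r\in c}w_r^2\|X_r\|^4<\infty$.
\item[(C2)] The logistic weight models have square-integrable regressors, and
$\hat\theta-\theta_0=\bar\kappa+o_p(n^{-1/2})$, where $\kappa_c=(EJ_c)^{-1}u_c$ has
mean zero.
\item[(C3)] $\sup_t\|n^{-1}D(t)-\Gamma(t)\|\pto0$ for a deterministic $\Gamma$ with
$\inf_t\lambda_{\min}\{\Gamma(t)\}>0$. The function $B$ has bounded variation, and
the limiting variance of the risk-difference estimator under study is positive at
each $\tau\in\T$.
\item[(C4)] For $a=0,1$ and $\tau\in\T$, $E\exp(-x_{ca}^\top b)<\infty$ for all $b$ in
a neighbourhood of $B(\tau)$.
\end{enumerate}

\textbf{Population contributions.}
With $g(\tau)=E\nabla h_c\{B(\tau)\}$, define
\begin{gather*}
\phi_r(t)=\int_0^t\Gamma^{-1}w_rX_r\,dM_r,\qquad
\psi_r(\tau)=g(\tau)^\top\phi_r(\tau),\qquad
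A(\tau)=E\sum_{r\in c}\phi_r(\tau)s_r^\top,\\
V_\cl(\tau)=E\psi_c(\tau)^2,\qquad
\Delta(\tau)=E\sum_{r\ne r'\in c}\psi_r(\tau)\psi_{r'}(\tau).
\end{gather*}
Let $\Sigma$ be the covariance matrix of $(\psi_c(\tau))_{\tau\in\T}$.

\textbf{Sign condition (C5).} At the horizon considered, $\Delta(\tau)>0$.

\textbf{Remarks on the conditions.}
The original (C3) also asks for a continuous $\Gamma$ and a root-$n$ rate. We use
neither. Dropping continuity is useful, because trials reach administrative
censoring at integer times and $\Gamma$ can jump there.

Condition (C2) is needed only for estimated weights. We have made its moment
requirement explicit, but in the design of \citet{karim2026} it follows from (C1).
Apart from time, the regressors there are covariate values at visits that the
subject reaches alive and untreated. Each is a component of $X_r$ for the first
record of the trial opening at that visit, and that record has weight one.

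\medskip
\textbf{Proposition 1 (Normal limit and clustered variance).}
\emph{Under (C1), (C3) and (C4), the vector
$\sqrt n\{\hat B(\tau)-B(\tau)\}_{\tau\in\T}$ has a centred Gaussian limit, and
\[
\sqrt n\{\widehat\MRD(\tau)-\MRD_n(\tau)\}_{\tau\in\T}\rightsquigarrow N(0,\Sigma),
\qquad n\widehat V_\cl(\tau)\pto V_\cl(\tau).
\]
The Wald interval based on $\widehat V_\cl(\tau)$ covers $\MRD_n(\tau)$ with
probability tending to $1-\alpha$.}

\medskip
\textbf{Proposition 2 (Failure of the row-level variance).}
\emph{Under the same conditions, at each $\tau\in\T$,
\[
n(\widehat V_\cl-\widehat V_\row)
=n\sum_c\sum_{r\ne r'\in c}(\hat g^\top\IF_r)(\hat g^\top\IF_{r'})\pto\Delta,
\qquad
\frac{\widehat V_\row}{\widehat V_\cl}\pto\rho^2:=1-\frac{\Delta}{V_\cl}.
\]
Thus $\widehat V_\row$ is inconsistent exactly when $\Delta\ne0$. The ratio of
standard errors tends to $\rho$, and the row-level Wald interval has limiting
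coverage $2\Phi(\rho z_{1-\alpha/2})-1$. Under (C5) this is below $1-\alpha$.}

\medskip
\textbf{Proposition 3 (Multiplier intervals, bands and estimated weights).}
\emph{(i) Under the same conditions, the conditional law of
$\sqrt n\{W(\tau)\}_{\tau\in\T}$ given the data converges weakly to $N(0,\Sigma)$, in
probability. The coverage of each pointwise interval and the simultaneous coverage
of the band tend to $1-\alpha$.}

\emph{(ii) Suppose also (C2). Then the normal limit in Proposition~1 and the
conclusions of (i) hold for $\widetilde\MRD$ with the influence functions
\eqref{approach2}, where $\Sigma$ becomes the covariance matrix of
$\psi_c+g^\top A\kappa_c$. The uncorrected variance estimators computed at
$\hat\theta$ keep the limits in Propositions~1 and~2. If
$g^\top A(\hat\theta-\theta_0)=o_p(n^{-1/2})$ on $\T$, the correction may be omitted.}

\medskip
\textbf{Remark (why one array suffices).}
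Premultiply by $\Gamma^{-1}$, so that the Gram contribution $H_c$ of a subject has
mean $I$. The estimator then solves $\bar H\,d(\hat B-B)=d\bar\phi$. To leading order,
the linearisation error is $-\int(\bar H-I)\,d\bar\phi$ and the error in the influence
function of subject $c$ is $-\int H_c\,d\bar\phi$. Up to sign and centring, these are
the grand mean and the $c$th row mean of the array $\int H_c\,d\phi_j$. Dependence
within a subject affects only the diagonal, which has just $n$ entries and can be
bounded crudely.

\section{Discussion}\label{discussion}

\subsection{Summary of findings}
The theory rests on three facts: subjects are independent, their residuals have
mean zero, and their contributions have a square-integrable envelope. Time enters
the proof only as a variable of integration, which is why visit boundaries need no
special treatment. The argument also quantifies the linearisation. With the
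root-$n$ rate in the original (C3), Lemma~2 gives a remainder of order $O_p(n^{-1})$.

Two interpretive points in \citet{karim2026} can be read from the same
representation. First, a pair of records adds nothing to $\Delta$ if one
contribution has conditional mean zero given the other. This is the martingale
property invoked there for successive records of a trial and, at $\tau=1$, for the
first records of successive trials. Where it holds, $\Delta$ contains only
cross-trial terms and $\Delta(1)=0$. Second, suppose $h_c=h_c\{B(\tau)\}$ is square
integrable. Centring at the population risk difference $Eh_c$ then adds $h_c-Eh_c$
to $\psi_c$ in \eqref{twofacts} below. The limiting variance rises by
$\operatorname{Var}(h_c)$ when $\psi_c$ has mean zero given the visit-$0$ covariates.

\subsection{Limitations}
The scope is that of the original propositions. The horizon grid is finite, and
the sign in (C5) is assumed. The proofs of Propositions~2 and~3(i) apply to any
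functional satisfying \eqref{twofacts}. For the constant hazard difference,
\citet{karim2026} takes the linearisation as given, and we do not prove it either.

The Web Appendices of \citet{karim2026} were not available to us. Our account of
Lemmas~R and~S, and our formula for Approach-2, follow the descriptions in the main
text of that paper. None of its results is used below.

\appendix

\section{Influence functions}\label{appA}
Fix $\tau\in\T$. Integrals run over $(0,\tau]$, and $|\mu|$ is the total variation
measure of a vector measure $\mu$.

\medskip
\textbf{Lemma 1 (Pairs of subjects).}
\emph{Let $(f_c,\mu_c,F_c)$ be i.i.d., where $f_c$ is a jointly measurable
matrix-valued process and $\mu_c$ a random vector measure on $(0,\tau]$. Suppose
\[
\sup_t\|f_c(t)\|\le F_c,\qquad |\mu_c|(0,\tau]\le F_c,\qquad
v:=EF_c^2<\infty,\qquad E\mu_c=0 .
\]
Then
\[
\text{\upshape(a)}\quad\sum_c\Bigl\|\int f_c\,d\bar\mu\Bigr\|^2=O_p(1).
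\]
If also $Ef_c(t)=0$ for every $t$, then
\[
\text{\upshape(b)}\quad\int\bar f\,d\bar\mu=O_p(n^{-1}),\qquad\qquad
\text{\upshape(c)}\quad\int\|\bar f\|\,d|\bar\mu|=O_p(n^{-1/2}).
\]}

\begin{proof}
Put $k_{cj}=\int f_c\,d\mu_j$, so that $\|k_{cj}\|\le F_cF_j$. For $c\ne j$ we have
$E\|k_{cj}\|^2\le v^2$, and integrating out subject $j$ sends $k_{cj}$ to zero, by
Fubini's theorem. If $Ef_c=0$, so does integrating out subject $c$.

(a) Write $n\int f_c\,d\bar\mu=k_{cc}+\sum_{j\ne c}k_{cj}$. The terms of the last sum
are orthogonal, so $E\sum_c\|\sum_{j\ne c}k_{cj}\|^2\le n^2v^2$. On the diagonal,
$\sum_c\|k_{cc}\|^2\le(\sum_cF_c^2)^2=O_p(n^2)$.

(b) Write $n^2\int\bar f\,d\bar\mu=\sum_ck_{cc}+\sum_{c\ne j}k_{cj}$. The first sum has
expected norm at most $nv$. In the second, $k_{cj}$ is orthogonal to every term
except itself and $k_{jc}$, since any other term omits $c$ or $j$. The second sum
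therefore has second moment at most $2n^2v^2$.

(c) For each $t$, $\|\bar f(t)\|\le F_1/n+\|n^{-1}\sum_{c\ge2}f_c(t)\|$. The last term
is independent of $\mu_1$ and has second moment at most $v/n$. Since
$|\bar\mu|\le n^{-1}\sum_j|\mu_j|$, symmetry gives
$E\int\|\bar f\|\,d|\bar\mu|\le E\int\|\bar f\|\,d|\mu_1|\le v/n+v/\sqrt n$.
\end{proof}

Now put
\[
H_r=\Gamma^{-1}w_rX_rX_r^\top Y_r,\qquad \hat\phi_r=n\,\IF_r,\qquad
F_c=C\Bigl(1+\sum_{r\in c}w_r\|X_r\|^2\Bigr).
\]
By (C1), $EF_c^2<\infty$. Recall that $\Gamma^{-1}$ is bounded, $B$ has bounded
variation and $\|X_r\|\ge1$. For a large enough constant $C$, therefore, $F_c$ bounds
both $\|I\|+\sum_{r\in c}\sup_t\|H_r(t)\|$ and $\sum_{r\in c}|\phi_r|(0,K]$.

The law of large numbers at each fixed $t$, with (C3), gives $EH_c(t)=I$. By
\eqref{meanzero}, the mean of the measure $\sum_{r\in c}w_rX_r\,dM_r$ vanishes on all
intervals $(0,t]$ and hence identically. Thus $d\phi_c$ has mean zero. Finally, (C3)
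gives $\delta_n:=\sup_t\|\bar H(t)-I\|\pto0$.

\medskip
\textbf{Lemma 2 (Linearisation).}
\emph{Under (C1) and (C3),
\begin{align}
\hat B(\tau)-B(\tau)&=\bar\phi(\tau)+O_p(n^{-1}+\delta_nn^{-1/2}),\label{linear}\\
n^{-1}\sum_r\|\hat\phi_r(\tau)-\phi_r(\tau)\|^2&=O_p(n^{-1}+\delta_n^2).\label{plugin}
\end{align}}

\begin{proof}
Work on the event $\delta_n\le1/2$, whose probability tends to one. There
$Q=\bar H^{-1}$ exists and $\sup_t\|Q-I\|\le2\delta_n$. Since $nD^{-1}=Q\Gamma^{-1}$,
substituting $dN_r=dM_r+Y_rX_r^\top dB$ in the definitions gives
\begin{equation}\label{exact}
d(\hat B-B)=Q\,d\bar\phi,\qquad d\hat\phi_r=Q\,d\phi_r-QH_rQ\,d\bar\phi .
\end{equation}
We use Lemma~1 with $\mu_c=\phi_c$. First take $f_c=H_c-I$. Then
$Q=I-\bar f-(Q-I)\bar f$, so
\[
\|\hat B(\tau)-B(\tau)-\bar\phi(\tau)\|
\le\Bigl\|\int\bar f\,d\bar\phi\Bigr\|+2\delta_n\int\|\bar f\|\,d|\bar\phi| .
\]
Parts (b) and (c) give \eqref{linear}. Next, replace each $Q$ by $I$ in the second
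identity of \eqref{exact}. As $\|QH_rQ-H_r\|\le6\delta_nF_c$ for $r\in c$,
\[
\|\hat\phi_r(\tau)-\phi_r(\tau)\|
\le\Bigl\|\int H_r\,d\bar\phi\Bigr\|+\delta_nF_c(2+6\bar F).
\]
Square and sum over $r$. Part (a), applied with $f_c=H_r$ for each of the $m$ record
positions in turn, bounds the contribution of the first term by $O_p(1)$. The
second contributes $O_p(n\delta_n^2)$. This is \eqref{plugin}.
\end{proof}

Write $\hat a_c\approx a_c$ when $n^{-1}\sum_c\|\hat a_c-a_c\|^2\pto0$, and likewise
for records. Thus \eqref{plugin} gives $\hat\phi_r(\tau)\approx\phi_r(\tau)$. Suppose
$(a_c,b_c)$ are i.i.d.\ and square integrable, $\hat a_c\approx a_c$,
$\hat b_c\approx b_c$, and $\hat G\pto G$ for a constant matrix $G$. The
Cauchy--Schwarz inequality and the law of large numbers give
\begin{equation}\label{close}
n^{-1}\sum_c\hat a_c\hat b_c^\top\pto Ea_cb_c^\top,\qquad \hat G\hat a_c\approx Ga_c .
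\end{equation}
We shall also use that $\max_{c\le n}\|a_c\|=o(\sqrt n)$ almost surely. This holds
because the strong law forces $\|a_n\|^2/n\to0$.

\section{The weight-estimation correction}\label{appB}

\textbf{Lemma 3 (Estimated weights).}
\emph{Under (C1)--(C3), with $\tilde\phi_r=n\widetilde\IF_r$, at each $\tau\in\T$,
\[
\tilde B-\hat B=A\bar\kappa+o_p(n^{-1/2}),\qquad
\tilde\phi_r\approx\phi_r,\qquad \tilde A\tilde\kappa_c\approx A\kappa_c .
\]}

\begin{proof}
Order symbols in this proof are uniform over subjects and records. The log-weights
and the log-likelihood of subject $c$ are signed sums of boundedly many terms
$\ell(z^\top\theta)$, where $\ell(x)=-\log(1+e^{-x})$ and $z$ is a regressor vector up
to sign. Let $\Lambda_c$ be the sum of $\|z\|$ over these terms, and put
$\eta=\hat\theta-\theta_0$. By (C2), $E\Lambda_c^2<\infty$ and $\eta=O_p(n^{-1/2})$, so
$\|\eta\|\max_c\Lambda_c\pto0$.

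The first three derivatives of $\ell$ are bounded by one. Hence
$\|s_r\|,\|u_c\|\le\Lambda_c$, and Taylor's theorem gives $\tilde w_r=(1+e_r)w_r$ with
\[
e_r=s_r^\top\eta+o_p(n^{-1/2})\Lambda_c,\qquad \max_r|e_r|\pto0 .
\]
It also shows that $\tilde s_r-s_r$ and $\tilde u_c-u_c$ are $o_p(1)\Lambda_c$, and
that $\tilde J_c-J_c=o_p(1)\Lambda_c^2$. Consequently $\tilde s_r\approx s_r$ and
$\tilde\kappa_c\approx\kappa_c$.

The matrix $\tilde H=n^{-1}\sum_r(1+e_r)H_r$ is within $\bar F\max_r|e_r|$ of $\bar H$,
so it too tends uniformly to $I$ in probability. The definitions give the first of
the identities
\[
\tilde H\,d\tilde\phi_r=(1+e_r)\{\bar H\,d\hat\phi_r-H_r\,d(\tilde B-\hat B)\},
\qquad
\tilde H\,d(\tilde B-\hat B)=n^{-1}\sum_re_r\bar H\,d\hat\phi_r .
\]
The second follows on summing the first over $r$, because the normal equations say
$\sum_r\tilde\phi_r=\sum_r\hat\phi_r=0$.

By \eqref{exact}, $\hat\phi_r$ has total variation $O_p(1)F_c$. By the second identity,
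$\tilde B-\hat B$ then has total variation $o_p(1)$. The first identity now gives
$\tilde\phi_r(\tau)=\hat\phi_r(\tau)+o_p(1)F_c$, so $\tilde\phi_r\approx\phi_r$. By
\eqref{close}, $\tilde A\pto A$ and $\tilde A\tilde\kappa_c\approx A\kappa_c$. Finally,
the second identity and \eqref{close} give
\[
\tilde B(\tau)-\hat B(\tau)
=n^{-1}\sum_r\{\hat\phi_r(\tau)+o_p(1)F_c\}\{s_r^\top\eta+o_p(n^{-1/2})\Lambda_c\}
=A\eta+o_p(n^{-1/2}),
\]
and (C2) replaces $\eta$ by $\bar\kappa$.
\end{proof}

\section{Proofs of Propositions 1--3}\label{appC}

\begin{proof}[Proof of Proposition 1]
By (C4), $\exp(-x_{ca}^\top b)$ is integrable at each vertex $b$ of a small cube
centred at $B(\tau)$, say of half-width $2\epsilon$. Taking the maximum over vertices
shows that $\exp\{-x_{ca}^\top B(\tau)+2\epsilon\|x_{ca}\|_1\}$ is integrable. Summed over
$a$ and multiplied by a constant, this bounds the first two derivatives of $h_c$ on
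the concentric cube of half-width $\epsilon$.

Thus $\nabla\bar h$ has an $O_p(1)$ Lipschitz constant on the smaller cube, and it
converges to $g$ at the centre. So $\nabla\bar h(b_n)\pto g$ whenever
$b_n\pto B(\tau)$. In particular $\hat g\pto g$. The mean value theorem, Lemma~2 and
\eqref{close} now give, at each $\tau\in\T$,
\begin{equation}\label{twofacts}
\widehat\MRD-\MRD_n=\bar\psi+o_p(n^{-1/2}),\qquad
\hat\psi_r:=n\,\hat g^\top\IF_r\approx\psi_r .
\end{equation}
The vectors $(\phi_c(\tau))_{\tau\in\T}$ are i.i.d., centred and square integrable.
Both normal limits follow from \eqref{linear}, \eqref{twofacts} and the multivariate
central limit theorem. By \eqref{close},
$n\widehat V_\cl=n^{-1}\sum_c\hat\psi_c^2\pto V_\cl$. Slutsky's lemma gives the coverage.
\end{proof}

\begin{proof}[Proof of Proposition 2]
The identity is the expansion of $(\sum_{r\in c}\hat g^\top\IF_r)^2$. Applying
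\eqref{close} at each record position gives
\[
n\widehat V_\row=n^{-1}\sum_r\hat\psi_r^2\pto E\sum_{r\in c}\psi_r^2=V_\cl-\Delta .
\]
With Proposition~1 this proves both limits. The Cauchy--Schwarz inequality gives
$\rho^2\ge1/m>0$. Hence
$(\widehat\MRD-\MRD_n)/\widehat V_\row^{1/2}\rightsquigarrow N(0,\rho^{-2})$, which yields
the coverage formula. Under (C5), $\rho<1$.
\end{proof}

\begin{proof}[Proof of Proposition 3]
(i) Regard $W$, $\psi_c$ and $\hat\psi_c$ as vectors indexed by $\T$, and put
$U_c=n^{-1/2}\xi_c\psi_c$. Given the data, $\sqrt nW-\sum_cU_c$ has second moment
$n^{-1}\sum_c\|\hat\psi_c-\psi_c\|^2$, which tends to zero in probability by
\eqref{twofacts}. It is enough to treat $\sum_cU_c$.

The Lindeberg--Feller theorem \citep[Proposition~2.27]{vdv1998} says that a sum of
independent centred vectors $U_c$ converges to $N(0,\Sigma)$ if its covariance tends
to $\Sigma$ and $\sum_cE\|U_c\|^21\{\|U_c\|>\epsilon\}\to0$ for every $\epsilon>0$. For
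almost every data sequence, the conditional covariance
$n^{-1}\sum_c\psi_c\psi_c^\top$ tends to $\Sigma$, and the conditional Lindeberg sum is
at most
\[
\Bigl(n^{-1}\sum_c\|\psi_c\|^2\Bigr)\,
E_\xi\Bigl[\xi_1^2\,1\bigl\{|\xi_1|\max_c\|\psi_c\|>\epsilon\sqrt n\bigr\}\Bigr]
\longrightarrow0 .
\]
This proves the conditional limit.

Let $Z\sim N(0,\Sigma)$ and $S=\max_\tau|Z_\tau|/V_\cl(\tau)^{1/2}$. By continuous
mapping and Proposition~1, the studentised maximum of the estimation errors
converges in law to $S$. So does that of $W$, conditionally. The law of $S$ has no
atoms, because no $|Z_\tau|$ has any. Its support is $[0,\infty)$, because $S$ is a
norm of $Z$ and the support of $Z$ is a nonzero linear subspace. Its distribution
function is therefore continuous and strictly increasing on $[0,\infty)$. It follows
that $\hat q$ converges in probability to the $(1-\alpha)$-quantile of $S$, and the
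band has limiting coverage $1-\alpha$. The same reasoning with $Z_\tau$ in place of
$S$ covers the pointwise intervals.

(ii) Lemmas~2 and~3, with the mean value argument for \eqref{twofacts}, give
\[
\widetilde\MRD-\MRD_n=\bar\psi+g^\top A\bar\kappa+o_p(n^{-1/2}),\qquad
\tilde g^\top\tilde\phi_r\approx\psi_r,\qquad
\tilde g^\top\tilde A\tilde\kappa_c\approx g^\top A\kappa_c .
\]
At the subject level this is \eqref{twofacts} with $\psi_c+g^\top A\kappa_c$ in place
of $\psi_c$, and the proofs of the normal limit and of (i) used nothing else. The
middle relation alone gives the limits of the uncorrected variances. If the
weight-estimation term is $o_p(n^{-1/2})$, the first two relations are
\eqref{twofacts} without the correction.
\end{proof}

\end{document}
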